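\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{A Short Proof of the Cheeger Inequality\\ for Submodular Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yoshida's Cheeger inequality states that the conductance $\phi_F$ of a submodular transformation $F$ lies between $\lambda_F/2$ and $2\sqrt{\lambda_F}$, where $\lambda_F$ is the smallest non-trivial eigenvalue of a set-valued, nonlinear Laplacian.
It covers graphs, directed graphs and hypergraphs at once.

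We give a short proof from the definitions, which includes the existence of $\lambda_F$ and the rounding algorithm.
The upper bound comes from one weighted integral over the upper level sets of a vector.
The eigenvector comes from one application of the separating hyperplane theorem.
The proof does not assume that $F$ is symmetric, and it needs no diffusion process and no decomposition into positive and negative parts.
It gives the upper bound $\sqrt{2\lambda_F}$, the same as for undirected graphs.
\end{abstract}

\section{Introduction}

\subsection{Background}

Whether an undirected graph $G$ has a sparse cut can be read, approximately, from a single eigenvalue.
If $\phi_G$ denotes the conductance of $G$ and $\lambda_G$ the second eigenvalue of its normalized Laplacian, then the Cheeger inequality~\cite{Alon,AM} says that
\[
  \frac{\lambda_G}{2}\le\phi_G\le\sqrt{2\lambda_G}.
\]
Versions with nonlinear Laplacians are known for hypergraphs~\cite{CLTZ,Louis}, directed graphs~\cite{Y16} and directed hypergraphs~\cite{CTWZ}.
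Yoshida~\cite{Y} found a common generalization, in which the cut function of each edge is replaced by a submodular function.

Two difficulties appear at this level of generality.
The spectral theorem is unavailable, so the existence of the eigenvalue must be proved.
Also, a set and its complement can have different cut values, so a vector cannot be freely exchanged with its negative.
In~\cite{Y}, the first difficulty is handled by a nonlinear heat equation and the second by a pair of rounding procedures.
We show that both can be handled directly.

\subsection{Our contributions}\label{subsec:contributions}

We use the definitions of~\cite{Y}.
Let $V$ and $E$ be finite sets of sizes $n\ge2$ and $m$.
A \emph{submodular transformation} is a family $F=(F_e)_{e\in E}$ of functions $F_e\colon 2^V\to\R$ with
\[
  F_e(S)+F_e(T)\ge F_e(S\cup T)+F_e(S\cap T)\qquad(S,T\subseteq V).
\]
Throughout the paper, $F_e\ge0$ and $F_e(\emptyset)=F_e(V)=0$.

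Let $V_e$ be the set of those $v$ for which $F_e(S\cup\{v\})\neq F_e(S)$ for some $S$.
Thus $F_e(S)$ depends only on $S\cap V_e$.
The \emph{degree} of $v$ is $d(v)=\#\{e\mid v\in V_e\}$, and $D$ is the diagonal matrix of degrees.
As in~\cite{Y}, the degrees are assumed positive, so that $D^{-1/2}$ exists.
Put
\[
  \cut(S)=\sum_{e\in E}F_e(S),\qquad
  \vol(S)=\sum_{v\in S}d(v),\qquad
  \mu(S)=\min\{\vol(S),\vol(V\setminus S)\}.
\]
The \emph{conductances} of a set $\emptyset\subsetneq S\subsetneq V$ and of $F$ are
\[
  \phi_F(S)=\frac{\min\{\cut(S),\cut(V\setminus S)\}}{\mu(S)}
  \qquad\text{and}\qquad
  \phi_F=\min_{\emptyset\subsetneq S\subsetneq V}\phi_F(S).
\]

For $w\in\R^V$, write $w(S)=\sum_{v\in S}w(v)$.
The \emph{base polytope} and the \emph{Lov\'asz extension} of $F_e$ are
\[
  B_e=\{w\in\R^V\mid w(V)=0,\ w(S)\le F_e(S)\text{ for all }S\subseteq V\},
  \qquad
  f_e(x)=\max_{w\in B_e}\langle w,x\rangle,
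\]
and $\partial f_e(x)$ is the set of maximizers $w$.
The \emph{Laplacian} and the \emph{normalized Laplacian} are the set-valued maps
\[
  L_F(x)=\Bigl\{\sum_{e\in E}f_e(x)\,w_e\Bigm| w_e\in\partial f_e(x)\Bigr\},
  \qquad
  \caL_F(z)=D^{-1/2}L_F(D^{-1/2}z).
\]
A number $\gamma$ is a \emph{non-trivial eigenvalue} of $\caL_F$ if $\gamma z\in\caL_F(z)$ for some non-zero $z\perp D^{1/2}\one$.
The \emph{Rayleigh quotient} is $\caR_F(z)=\sum_{e}f_e(D^{-1/2}z)^2/\|z\|_2^2$.

\begin{theorem}\label{the:main}
Let $F$ be a submodular transformation with $F_e(\emptyset)=F_e(V)=0$ and $0\le F_e\le1$ for all $e\in E$.
Then $\caL_F$ has a smallest non-trivial eigenvalue $\lambda_F$, equal to the minimum of $\caR_F(z)$ over non-zero $z\perp D^{1/2}\one$, and
\[
  \frac{\lambda_F}{2}\le\phi_F\le\sqrt{2\lambda_F}.
\]
Moreover, any non-zero $z\perp D^{1/2}\one$ can be rounded in $O(n\log n+nm)$ time to a set $\emptyset\subsetneq S\subsetneq V$ with $\phi_F(S)\le\sqrt{2\caR_F(z)}$.
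\end{theorem}

In the time bound, the degrees are given and an evaluation of $F_e$ has unit cost.
Theorem~\ref{the:main} contains the main theorem of~\cite{Y} (Theorem~1.3 there), together with the accompanying statements on eigenvalues and rounding, with the factor $2$ in the upper bound lowered to $\sqrt2$.
The semidefinite programming algorithms of~\cite{Y} for approximating $\lambda_F$ are separate results and are not treated here.

\subsection{Proof sketch}

Shift a vector so that its degree-weighted median is zero, and call the result $y$.
Let $S_t=\{v\mid y(v)>t\}$, and let $r_e$ be the Euclidean norm of $y$ restricted to $V_e$.
The set $S_t$ does not split $V_e$ when $|t|>r_e$, so $F_e(S_t)=0$ for such $t$.
Since $f_e(y)=\int F_e(S_t)\dt$, we get
\begin{equation}\label{eq:sketch}
  \phi_F\sum_e r_e^2
  =\phi_F\int 2|t|\,\mu(S_t)\dt
  \le\sum_e\int 2|t|\,F_e(S_t)\dt
  \le 2\sum_e r_ef_e(y).
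\end{equation}
The Cauchy--Schwarz inequality now gives Yoshida's upper bound.
To gain a factor $\sqrt2$, we average $2|t|$ between consecutive values of $y$ on $V_e$ instead of taking its maximum.

For the eigenvalue, we perturb a minimizer of the Rayleigh quotient and use the subadditivity of $f_e$.
The resulting inequality says that no hyperplane separates $\lambda_FDx$ from the polytope $\sum_ef_e(x)B_e$, where $D^{1/2}x$ is the minimizer.
Membership in this polytope gives the eigenvalue equation.

\subsection{Discussions}

\paragraph{Comparison with earlier proofs.}
The proof in~\cite[Section~4.2]{Y} splits $y$ into its positive and negative parts and proves $f_e(y_+)^2+f_e(y_-)^2\le f_e(y)^2$.
It then selects one part and squares it, expands each Lov\'asz extension into two sums, and estimates each sum.
Finally, it applies one of two rounding statements, the second of which passes to the transformation $S\mapsto F(V\setminus S)$.
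The chain~\eqref{eq:sketch} replaces all of these steps.
It involves only upper level sets, so the asymmetry of $F$ never comes up.

The eigenvalue is constructed in~\cite[Section~8]{Y} from the long-time behavior of the differential inclusion $\dot x\in-L_F(x)$, whose solvability is imported from the theory of monotone operators.
The papers~\cite{CLTZ,CTWZ} also go through diffusion processes.
Section~\ref{sec:eigen} needs only a comparison of two quadratic polynomials and a separating hyperplane.

The closest later results are parts of broader theories.
Li and Milenkovic~\cite{LM} treat $p$-Laplacians and higher eigenvalues for symmetric $F$, using Lusternik--Schnirelman theory and nodal domains.
Jost and Zhang~\cite[Section~4.2]{JZ} treat $p$-Laplacians built from Lov\'asz extensions, through an estimate for non-negative vectors.
Zhang~\cite{Zhang} derives Cheeger inequalities from a general comparison between exponents for Choquet-type extensions.
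We claim no priority for the constant $\sqrt2$: it is known for hypergraphs~\cite[Theorem~6.1]{CLTZ}, and related estimates appear in~\cite{JZ,Zhang}.

\paragraph{Origins of the ideas.}
Centering at a median and weighting the threshold by $2|t|$ is Trevisan's method for undirected graphs~\cite{Trevisan}; see also~\cite{Spielman}.
Inequality~\eqref{eq:edge} below extends its single-edge estimate to an arbitrary $F_e$.
That minimizers of nonlinear Rayleigh quotients are eigenvectors is a known principle~\cite{BB,HB,HL}, which also appears in~\cite{LM}.
We prove the case we need without subdifferential calculus.
The contribution of this paper is to show that these two ideas, in the elementary forms given here, suffice for the whole theorem.

\subsection{Organization}

Section~\ref{sec:pre} recalls two classical facts, with proofs.
Section~\ref{sec:laplacian} states the variational description of $\lambda_F$.
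Section~\ref{sec:cheeger} derives Theorem~\ref{the:main} from this description, and Section~\ref{sec:eigen} proves the description.
No result of~\cite{Y} is used.

\section{Preliminaries}\label{sec:pre}

We abbreviate $\{v\in V\mid x(v)>t\}$ to $\{x>t\}$, and likewise for other inequalities.
Integrals without limits are over $\R$.
The convex set $B_e$ contains $0$, and it is compact because its points satisfy $-F_e(V\setminus\{v\})\le w(v)\le F_e(\{v\})$.
So $f_e$ is well defined and continuous.

Submodularity enters the proof only through the following formula.

\begin{lemma}[Edmonds~\cite{Edmonds}, Lov\'asz~\cite{Lovasz}]\label{lem:integral}
For all $e\in E$ and $x\in\R^V$, we have $f_e(x)=\int F_e(\{x>t\})\dt$.
\end{lemma}

\begin{proof}
Let $a=\min_vx(v)$.
Every $w\in B_e$ has $w(V)=0$, and so
\[
  \langle w,x\rangle=\sum_vw(v)\bigl(x(v)-a\bigr)=\int w(\{x>t\})\dt\le\int F_e(\{x>t\})\dt.
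\]
To attain equality, list $V$ as $v_1,\dots,v_n$ in non-increasing order of $x$, let $P_k=\{v_1,\dots,v_k\}$, and set $w(v_k)=F_e(P_k)-F_e(P_{k-1})$.
Then $w$ agrees with $F_e$ on $P_0,\dots,P_n$, hence on $V$ and on every set $\{x>t\}$.
For $v_k\in S$, submodularity applied to $S\cap P_k$ and $P_{k-1}$ gives $w(v_k)\le F_e(S\cap P_k)-F_e(S\cap P_{k-1})$.
Summing over $v_k\in S$ gives $w(S)\le F_e(S)$, so $w\in B_e$.
\end{proof}

The lemma and the definition of $f_e$ as a maximum show that, for $c\in\R$ and $s\ge0$,
\begin{equation}\label{eq:basic}
  f_e\ge0,\qquad f_e(\one_S)=F_e(S),\qquad f_e(x+c\one)=f_e(x),\qquad f_e(x+sy)\le f_e(x)+sf_e(y),
\end{equation}
where $\one_S$ is the indicator vector of $S$.

\begin{lemma}[Separating hyperplane theorem]\label{lem:separation}
Let $K\subseteq\R^V$ be non-empty, compact and convex.
If $\langle q,y\rangle\le\max_{p\in K}\langle p,y\rangle$ for all $y\in\R^V$, then $q\in K$.
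\end{lemma}

\begin{proof}
Let $p$ be the point of $K$ nearest to $q$, and let $y=q-p$.
Then $p$ maximizes $\langle\cdot,y\rangle$ over $K$, so $\|y\|_2^2=\langle q,y\rangle-\langle p,y\rangle\le0$.
\end{proof}

\section{Submodular Laplacians and their Rayleigh Quotients}\label{sec:laplacian}

It is convenient to substitute $z=D^{1/2}x$.
Define
\[
  Q(x)=\sum_{e\in E}f_e(x)^2,\qquad
  \|x\|_D^2=\sum_{v\in V}d(v)x(v)^2,\qquad
  H=\{x\in\R^V\mid\langle Dx,\one\rangle=0\}.
\]
Then $\caR_F(z)=Q(x)/\|x\|_D^2$.
The condition $z\perp D^{1/2}\one$ becomes $x\in H$, and the eigenvalue equation $\gamma z\in\caL_F(z)$ becomes $\gamma Dx\in L_F(x)$.
The following is proved in Section~\ref{sec:eigen}.

\begin{theorem}\label{the:eigen}
The smallest non-trivial eigenvalue of $\caL_F$ exists and is given by
\[
  \lambda_F=\min_{x\in H\setminus\{0\}}\frac{Q(x)}{\|x\|_D^2}.
\]
\end{theorem}

\section{The Cheeger Inequality}\label{sec:cheeger}

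The minimum defining $\phi_F$ ranges over each set and its complement, and $\mu(S)=\mu(V\setminus S)$.
Hence only one direction of each cut needs to be considered:
\begin{equation}\label{eq:phi}
  \phi_F=\min_{\emptyset\subsetneq S\subsetneq V}\frac{\cut(S)}{\mu(S)}.
\end{equation}

\subsection{Lower bound on conductance}

\begin{proof}[Proof of the lower bound in Theorem~\ref{the:main}]
Let $S$ attain the minimum in~\eqref{eq:phi}, and put $x=\one_S-\frac{\vol(S)}{\vol(V)}\one\in H$.
By~\eqref{eq:basic} and $0\le F_e\le1$,
\[
  Q(x)=\sum_eF_e(S)^2\le\cut(S),
  \qquad\text{while}\qquad
  \|x\|_D^2=\frac{\vol(S)\,\vol(V\setminus S)}{\vol(V)}\ge\frac{\mu(S)}{2}.
\]
Theorem~\ref{the:eigen} now gives $\lambda_F\le2\phi_F$.
\end{proof}

\subsection{Upper bound on conductance}

\begin{lemma}\label{lem:rounding}
Every non-zero $x\in H$ has a level set $S=\{x>t\}$, different from $\emptyset$ and $V$, with
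\[
  \frac{\cut(S)}{\mu(S)}\le\frac{\sqrt{2Q(x)}}{\|x\|_D}.
\]
\end{lemma}

\begin{proof}
The vector $x$ is not constant, so it has level sets other than $\emptyset$ and $V$.
Let $\theta$ be the least value of $\cut(S)/\mu(S)$ among them.
Let $y=x-c\one$, where $c$ is a degree-weighted median of $x$, so that $\{y>0\}$ and $\{y<0\}$ each have volume at most $\vol(V)/2$.
Then $Q(y)=Q(x)$ and $\|y\|_D^2=\|x\|_D^2+c^2\vol(V)\ge\|x\|_D^2$.
The sets $S_t=\{y>t\}$ are the level sets of $x$, so
\begin{equation}\label{eq:level}
  \theta\,\mu(S_t)\le\sum_eF_e(S_t)\qquad\text{for all }t\in\R,
\end{equation}
with both sides zero when $S_t$ is $\emptyset$ or $V$.
We integrate this against $2|t|\dt$.

By the choice of $c$, the value $\mu(S_t)$ is $\vol(\{y>t\})$ for $t>0$ and $\vol(\{y\le t\})$ for $t<0$.
So, endpoints aside, $v$ contributes $d(v)$ to $\mu(S_t)$ exactly when $t$ lies between $0$ and $y(v)$.
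Therefore
\begin{equation}\label{eq:volume}
  \int2|t|\,\mu(S_t)\dt=\sum_vd(v)y(v)^2=\|y\|_D^2.
\end{equation}

Next, fix $e$ and put $r_e=\bigl(\sum_{v\in V_e}y(v)^2\bigr)^{1/2}$.
Since $F_e(S_t)$ depends only on $S_t\cap V_e$, it is constant on each interval $[a,b)$ between consecutive distinct values of $y$ on $V_e$.
Outside these intervals it equals $F_e(\emptyset)$ or $F_e(V)$, which is zero.
By convexity, the average of $2|t|$ over $[a,b)$ is at most $|a|+|b|\le\sqrt{2(a^2+b^2)}\le\sqrt2\,r_e$.
As $F_e\ge0$, Lemma~\ref{lem:integral} gives
\begin{equation}\label{eq:edge}
  \int2|t|\,F_e(S_t)\dt\le\sqrt2\,r_e\int F_e(S_t)\dt=\sqrt2\,r_ef_e(y).
\end{equation}

The definition of the degrees gives $\sum_er_e^2=\|y\|_D^2$.
Hence \eqref{eq:level}--\eqref{eq:edge} and the Cauchy--Schwarz inequality yield
\[
  \theta\|y\|_D^2\le\sqrt2\sum_er_ef_e(y)\le\|y\|_D\sqrt{2Q(y)}.
\]
Thus $\theta\le\sqrt{2Q(y)}/\|y\|_D\le\sqrt{2Q(x)}/\|x\|_D$.
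\end{proof}

\begin{proof}[Proof of the upper bound and the rounding statement in Theorem~\ref{the:main}]
Given a non-zero $z\perp D^{1/2}\one$, apply Lemma~\ref{lem:rounding} to $x=D^{-1/2}z$.
The resulting set has $\phi_F(S)\le\cut(S)/\mu(S)\le\sqrt{2\caR_F(z)}$.
It is found by sorting $x$ and evaluating the $m$ functions on at most $n-1$ level sets, in $O(n\log n+nm)$ time.
Taking $z$ to minimize $\caR_F$ and using Theorem~\ref{the:eigen}, we obtain $\phi_F\le\sqrt{2\lambda_F}$.
\end{proof}

\section{The Smallest Non-trivial Eigenvalue}\label{sec:eigen}

This section uses only~\eqref{eq:basic} and Lemma~\ref{lem:separation}.

\begin{proof}[Proof of Theorem~\ref{the:eigen}]
The quotient $Q(x)/\|x\|_D^2$ is continuous and invariant under positive scaling.
By compactness, it attains its minimum $\lambda$ over $H\setminus\{0\}$ at some $x$.
If $\gamma Du\in L_F(u)$ with $u\in H\setminus\{0\}$, then taking the inner product with $u$ gives $\gamma\|u\|_D^2=Q(u)$, so $\gamma\ge\lambda$.
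It remains to prove that $\lambda Dx\in L_F(x)$.

For $y\in H$ and $s>0$, the definition of $\lambda$ and~\eqref{eq:basic} give
\[
  \lambda\|x+sy\|_D^2\le Q(x+sy)\le\sum_e\bigl(f_e(x)+sf_e(y)\bigr)^2.
\]
The outer expressions are polynomials in $s$ with the same constant term $Q(x)$.
Comparing their linear terms, we get
\[
  \langle\lambda Dx,y\rangle\le\sum_ef_e(x)f_e(y)=\max_{p\in K}\langle p,y\rangle,
  \qquad\text{where}\quad
  K=\Bigl\{\sum_ef_e(x)w_e\Bigm|w_e\in B_e\Bigr\}.
\]
Adding a multiple of $\one$ to $y$ changes neither side, so this holds for all $y\in\R^V$.
By Lemma~\ref{lem:separation}, $\lambda Dx=\sum_ef_e(x)w_e$ for some $w_e\in B_e$.
It follows that
\[
  \sum_ef_e(x)\bigl(f_e(x)-\langle w_e,x\rangle\bigr)=Q(x)-\lambda\|x\|_D^2=0.
\]
Every summand is non-negative, so $w_e\in\partial f_e(x)$ whenever $f_e(x)>0$.
When $f_e(x)=0$, we may replace $w_e$ by any point of $\partial f_e(x)$ without changing $\sum_ef_e(x)w_e$.
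Hence $\lambda Dx\in L_F(x)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon}
N.~Alon.
Eigenvalues and expanders.
\emph{Combinatorica}, 6(2):83--96, 1986.

\bibitem{AM}
N.~Alon and V.~D. Milman.
$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators.
\emph{J. Combin. Theory Ser. B}, 38(1):73--88, 1985.

\bibitem{BB}
L.~Bungert and M.~Burger.
Gradient flows and nonlinear power methods for the computation of nonlinear eigenfunctions.
arXiv:2105.08405, 2021.

\bibitem{CLTZ}
T-H.~H. Chan, A.~Louis, Z.~G. Tang, and C.~Zhang.
Spectral properties of hypergraph Laplacian and approximation algorithms.
\emph{J. ACM}, 65(3), 2018. arXiv:1605.01483.

\bibitem{CTWZ}
T-H.~H. Chan, Z.~G. Tang, X.~Wu, and C.~Zhang.
Diffusion operator and spectral analysis for directed hypergraph Laplacian.
arXiv:1711.01560, 2017.

\bibitem{Edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
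In \emph{Combinatorial Structures and their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{HB}
M.~Hein and T.~B\"uhler.
An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA.
In \emph{NIPS}, 2010.

\bibitem{HL}
R.~Hynd and E.~Lindgren.
Approximation of the least Rayleigh quotient for degree $p$ homogeneous functionals.
arXiv:1602.04700, 2016.

\bibitem{JZ}
J.~Jost and D.~Zhang.
Discrete-to-continuous extensions: piecewise multilinear extension, min-max theory and spectral theory.
arXiv:2106.04116, 2021.

\bibitem{LM}
P.~Li and O.~Milenkovic.
Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering.
In \emph{ICML}, 2018. arXiv:1803.03833.

\bibitem{Louis}
A.~Louis.
Hypergraph Markov operators, eigenvalues and approximation algorithms.
In \emph{STOC}, 2015. arXiv:1408.2425.

\bibitem{Lovasz}
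L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{Spielman}
D.~A. Spielman.
Conductance, the normalized Laplacian, and Cheeger's inequality.
\emph{Spectral Graph Theory}, Lecture~11, Yale University, 2018.

\bibitem{Trevisan}
L.~Trevisan.
\emph{Graph Partitioning and Expanders}.
Lecture notes, Stanford University, 2011.

\bibitem{Y16}
Y.~Yoshida.
Nonlinear Laplacian for digraphs and its applications to network analysis.
In \emph{WSDM}, 2016.

\bibitem{Y}
Y.~Yoshida.
Cheeger inequalities for submodular transformations.
In \emph{SODA}, 2019. arXiv:1708.08781.

\bibitem{Zhang}
D.~Zhang.
Choquet-type extensions of set-pair functions, and applications in graph limits, hypergraphs, and metric measure spaces.
arXiv:2608.09606, 2026.

\end{thebibliography}

\end{document}
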